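# The saturation rates of output kernel learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy can be gained by learning the output kernel of a vector-valued ridge estimator. The setting is regression with $\ell$ fixed inputs, $m$ outputs, independent Gaussian noise, input kernel eigenvalues of order $i^{-\beta}$ with $\beta>1$, and targets of smoothness $s\ge2$. With a fixed output kernel, the worst-case risk saturates at $\ell^{-2\beta/(2\beta+1)}$. We show that the best data-driven output kernel has worst-case risk of exact order

$$\ell^{-\frac{s\beta}{s\beta+1}}+(\ell m_s)^{-\frac{2\beta}{2\beta+1}},\qquad m_s=\frac{m}{\sum_{j\le m}j^{1-s/2}}.$$

No relationship between the outputs is needed, and a kernel built from one QR factorization attains the bound. Then, we analyze the Frobenius penalty of Dinuzzo et al. (2011). Given enough outputs, it moves the saturation level from $s=2$ to exactly $s=4+2/\beta$. With two outputs and $s<4$, its worst-case risk is polynomially larger than that of the identity kernel.

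## 1. Introduction

A vector-valued function is often learned by ridge regression with a separable kernel, the product of a scalar kernel on the inputs and a positive semidefinite matrix $L$ on the outputs. Dinuzzo et al. (2011) proposed to learn $L$ under a squared Frobenius penalty. In their simulations, this improved accuracy for related labels and reduced it for independent ones. In this paper, we ask how large the improvement can be, both for their method and for any other way of choosing $L$.

Later works developed convex formulations and faster solvers (Ciliberto et al., 2015; Jawanpuria et al., 2015). On the statistical side, Maurer & Pontil (2013) bounded the risk of trace norm regularization, and Solnon et al. (2012) selected $L$ from restricted families. Solnon (2013) computed the gain of a two-parameter family on similar tasks. A recent preprint (arXiv:2612.20763) shows that the Frobenius penalty is minimax optimal in functional linear regression, for fixed $m$ and a ball of the reproducing kernel Hilbert space (RKHS).

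The closest results concern *saturation*: ridge regression cannot exploit smoothness beyond $s=2$. This was proved by Li et al. (2023) for scalar outputs, and by Meunier et al. (2024) for vector outputs with a fixed output kernel. Saturation can be avoided by replacing ridge regression with another spectral filter (Baldassarre et al., 2012; Meunier et al., 2024). We show that learning $L$ also lifts it, by an amount that depends on $m$. As in the phenomenon of James & Stein (1961), the gain is available for unrelated outputs. Here it changes the exponent of the rate.

We make three contributions, under the assumptions of Section 2. First, we find the optimal worst-case rate over all rules for choosing $L$, for every $m$ and $s\ge2$. Second, we find the saturation rate of the Frobenius penalty for every $m$. The lower bound holds for each target bounded away from zero, even if the regularization parameter is chosen in hindsight. Finally, we construct a two-output example on which this penalty does harm, and extend two of the upper bounds to random inputs.

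## 2. Multiple output regression

We describe the model and recall what can be achieved without learning the output kernel.

### 2.1. Matrix notation

At $\ell$ fixed inputs, we observe a function $f:\mathcal X\to\mathbb R^m$ with independent standard Gaussian noise in each component. Divide the Gram matrix by $\ell$ and the output matrix by $\sqrt{\ell m}$, and pass to an eigenbasis of the Gram matrix. The data become

$$K=\operatorname{diag}(k_1,\dots,k_\ell),\qquad Y=F+\Xi\in\mathbb R^{\ell\times m},$$

where $\Xi$ has independent $N(0,\tau^2)$ entries and $\tau^2=1/(\ell m)$. Rows are written as vectors $y_i,f_i,\xi_i$, so that $\mathbb E\|\xi_i\|^2=1/\ell$. The first $n$ rows of a matrix $A$ form $A_{[n]}$. Matrix norms and inner products are Frobenius.

We assume that, for some $\beta>1$,

$$1\ge k_1\ge\dots\ge k_\ell,\qquad c_1i^{-\beta}\le k_i\le c_2i^{-\beta}.$$

Periodic Sobolev kernels on regular grids are an example. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\beta,c_1,c_2,s$ and the number $\kappa$ in Theorem 4.2. We take $\ell$ larger than such a constant. **No constant depends on $m$.**

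For $L\in\mathbb S^m_+$, the ridge fit is $Z_L=KCL$, where $C$ solves the Sylvester equation $KCL+C=Y$. The regularization parameter has been absorbed into $L$. The rows of the fit are

$$z_i=k_iL(k_iL+I)^{-1}y_i. \tag{1}$$

The *risk* of a fit $Z$ is $\mathbb E\|Z-F\|^2$, the mean squared error per input and per output. With $N(t)=\#\{i:k_it\ge1\}$, the eigenvalue assumption gives, for $t\ge0$,

$$\sum_i\min(1,k_it)\lesssim t^{1/\beta},\qquad N(t)+1\gtrsim\min(t^{1/\beta},\ell). \tag{2}$$

### 2.2. Smoothness and saturation

For $s\ge2$, we use the standard source condition

$$\mathcal F_s=\Big\{F:\sum_ik_i^{-s}\|f_i\|^2\le1\Big\}.$$

It bounds the average smoothness of the outputs and imposes no relationship between them. For any $s>0$, let $\delta_s=\ell^{-s\beta/(s\beta+1)}$ and $d_s=\lceil\ell^{1/(s\beta+1)}\rceil$, so that

$$d_s/\ell\asymp k_{d_s}^s\asymp\delta_s.$$

Every estimator has worst-case risk $\gtrsim\delta_s$ on $\mathcal F_s$. Indeed, fill the first $d_s$ rows of $F$ with independent random entries $\pm c\tau$, for a small constant $c$. Then $F\in\mathcal F_s$, and each of these $md_s$ entries has Bayes risk $\gtrsim\tau^2$.

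The known saturation effect takes the following form.

**Proposition 2.1.** *For $s\ge2$, the smallest worst-case risk on $\mathcal F_s$ of a deterministic output kernel is of order $\delta_2$. A multiple of the identity attains it.*

*Proof.* By (1) and (2), $L=tI$ has risk $\lesssim t^{-2}+t^{1/\beta}/\ell$. Take $t=\delta_2^{-1/2}$. Conversely, draw $F\in\mathcal F_s$ so that $f_1$ has independent symmetric entries $\pm a/\sqrt m$, with $a\asymp1$. If $L$ has eigenvalues $t_j$, its average risk is at least

$$\frac1m\sum_j\Big(\frac{a^2}{(1+t_j)^2}+\frac{N(t_j)}{4\ell}\Big).$$

Comparing $t_j$ with $\delta_2^{-1/2}$ shows that each summand is $\gtrsim\delta_2$. □

### 2.3. Standard tools

**(T1)** For $n\ge q$, the smallest singular value of an $n\times q$ standard Gaussian matrix is at least $\sqrt n-\sqrt q-x$, except with probability $e^{-x^2/2}$ (Davidson & Szarek, 2001).

**(T2)** A 1-Lipschitz function of $\Xi$ has variance at most $\tau^2$. It falls more than $x$ below its mean with probability at most $e^{-x^2/(2\tau^2)}$ (Ledoux, 2001).

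**(T3)** For smooth Lipschitz $\varphi$, we have $\mathbb E[\Xi_{ij}\varphi(Y)]=\tau^2\,\mathbb E[\partial\varphi/\partial Y_{ij}]$ (Stein, 1981).

**(T4)** If symmetric matrices $A$ and $B$ have eigenvalues $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$, then $\operatorname{tr}(AB)\ge\sum_ja_jb_j$.

## 3. The best learned output kernel

In this section, $L$ may be any measurable function of the data. This covers every penalty on $L$ and every method of tuning it.

### 3.1. The optimal rate

Let

$$S_m=\sum_{j\le m}j^{1-s/2},\qquad m_s=\frac m{S_m},\qquad \varepsilon=(\ell m_s)^{-\frac{2\beta}{2\beta+1}}.$$

The effective number of outputs $m_s$ is of order $m^{s/2-1}$ for $s<4$, $m/\log(em)$ for $s=4$, and $m$ for $s>4$. Observe that

$$\tau^2\varepsilon^{-1/(2\beta)}S_m=\varepsilon. \tag{3}$$

**Theorem 3.1.** *For every $s\ge2$ and $m\ge1$,*

$$\inf_{\widehat L}\ \sup_{F\in\mathcal F_s}\ \mathbb E\|Z_{\widehat L(Y)}-F\|^2\asymp\delta_s+\varepsilon.$$

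*Algorithm 1, which uses $s$ and $\beta$, attains this order.*

Hence, some output kernel rule reaches the minimax rate $\delta_s$ if and only if $m_s\gtrsim d_s^{s/2-1}$.

> **Algorithm 1** Output kernel by QR factorization
>
> 1: $d\leftarrow d_s$, $\ p\leftarrow\min(m,d)$
>
> 2: $u_1,\dots,u_p\leftarrow$ Gram–Schmidt orthonormalization of $y_1,\dots,y_p$
>
> 3: $\theta_j\leftarrow\varepsilon^{-1/2}k_j^{s/2-1}$ for $j\le p$
>
> 4: $L\leftarrow\sum_{j\le p}\theta_ju_ju_j^T$
>
> 5: $C\leftarrow$ solution of $KCL+C=Y$

The $j$-th rotated output $Yu_j$ vanishes on the first $j-1$ eigenvectors of $K$. These eigenvectors are the source of saturation, so later outputs can be regularized more strongly.

### 3.2. Upper bound

*Proof of the upper bound in Theorem 3.1.* For $i\le d$, the vector $y_i$ lies in the span of $u_1,\dots,u_{\min(i,p)}$. This subspace is invariant under $L$, and the eigenvalues of $L$ on it are at least $\varepsilon^{-1/2}k_i^{s/2-1}$. By (1),

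$$\|y_i-z_i\|\le\frac{\|y_i\|}{1+\varepsilon^{-1/2}k_i^{s/2}}\le\sqrt\varepsilon\,k_i^{-s/2}\|f_i\|+\|\xi_i\|. \tag{4}$$

Therefore, the first $d$ rows contribute at most $2\varepsilon+8d/\ell$ to the risk.

For $i>d$, the noise $\xi_i$ is independent of $L$. Hence

$$\mathbb E\|z_i-f_i\|^2\le\|f_i\|^2+\tau^2\sum_{j\le p}\min(1,k_i\theta_j). \tag{5}$$

By (2) and (3), these rows contribute

$$\lesssim k_d^s+\tau^2\sum_{j\le p}\theta_j^{1/\beta}\lesssim\delta_s+\tau^2\varepsilon^{-1/(2\beta)}S_m=\delta_s+\varepsilon.\qquad□$$

### 3.3. Lower bound

A learned kernel depends on the noise, so we need a bound that holds for all $L$ at once.

**Lemma 3.2.** *Fix $F$. With probability at least $0.99$, every $L\in\mathbb S^m_+$ and every unit vector $u$ with $Lu=tu$ satisfy*

$$\|(Z_L-F)u\|^2\ge\tau^2\,(N(t)-100m)/36.$$

*Proof.* For each $100m\le n\le\ell$, fix an $(n-m)\times n$ matrix $\Pi_n$ with orthonormal rows and $\Pi_n(K^{-1}F)_{[n]}=0$. By (T1) with $x=\sqrt n/2$, the smallest singular value of $\Pi_n\Xi_{[n]}$ is at least $\tau\sqrt n/3$, except with probability $e^{-n/8}$. These probabilities sum to less than $0.01$.

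We may assume $n=N(t)\ge100m$. For $i\le n$, the $i$-th entry of $(Z_L-F)u$ is

$$\frac{k_it}{1+k_it}\Big(\xi_i^Tu-\frac{f_i^Tu}{k_it}\Big),$$

and the first factor is at least $1/2$. Thus $\|(Z_L-F)u\|\ge\frac12\|\Pi_n\Xi_{[n]}u\|\ge\tau\sqrt n/6$. □

*Proof of the lower bound in Theorem 3.1.* By Section 2.2, we may assume $s>2$ and $\varepsilon\ge\delta_s$. Let $q=\min(m,\lfloor\varepsilon^{-1/(s\beta)}\rfloor)$. Then $1\le q\le d_s$ and $k_q^s\gtrsim\varepsilon$.

First, we check that $S_q\gtrsim S_m$. This is clear for $s>4$. Otherwise, note that $\varepsilon\ge\delta_s$ means $m_s\le\ell^{(s/2-1)/(s\beta+1)}$. For $s<4$, it follows that $\ell\gtrsim m^{s\beta+1}$, so $\varepsilon\lesssim m^{-s\beta}$ and $q\gtrsim m$. For $s=4$, it follows that $\log m\lesssim\log\ell$, while $\varepsilon\le\delta_2$ gives either $q=m$ or $\log q\gtrsim\log\ell$.

Now, let $e_j$ be the coordinate vectors of $\mathbb R^m$, and set

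$$f_j=k_j\sqrt{w_j}\,e_j,\qquad w_j=k_j^{s-2}j^{1-s/2}/S_m\qquad(j\le q),$$

with all other rows zero. Then $F\in\mathcal F_s$, and the $w_j$ decrease. With probability at least $0.89$, the conclusion of Lemma 3.2 holds and $\|\Xi_{[q]}\|^2\le10q/\ell$. We work on this event.

Take any $L$, with eigenvalues $t_1\ge\dots\ge t_m$, and write $E=\|Z_L-F\|^2+q/\ell$. By (1) and (T4),

$$E\gtrsim\sum_{j\le q}\|(k_jL+I)^{-1}f_j\|^2\ge\sum_{j\le q}w_j\,e_j^T(L+k_q^{-1}I)^{-2}e_j\ge\sum_{j\le q}\frac{w_j}{(t_j+k_q^{-1})^2}. \tag{6}$$

Applying Lemma 3.2 to the leading $q$ eigenvectors gives

$$E\gtrsim\tau^2\sum_{j\le q}(N(t_j)+1). \tag{7}$$

Let $\theta_j$ be as in Algorithm 1. Since $k_q^s\gtrsim\varepsilon$, we have $k_q^{-1}\lesssim\theta_q\le\theta_j$. If $t_j\le\theta_j$, the $j$-th term on the right of (6) is

$$\gtrsim w_j/\theta_j^2=\varepsilon j^{1-s/2}/S_m.$$

If $t_j>\theta_j$, the $j$-th term of (7) satisfies the same bound, by (2), (3) and $\theta_j^{1/\beta}\le\ell$. Summing over $j$ gives $E\gtrsim\varepsilon S_q/S_m\gtrsim\varepsilon$.

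In conclusion, the worst-case risk of every rule is at least $c\varepsilon-C\delta_s$, for constants $c,C>0$. Since it is also $\gtrsim\delta_s$, it is $\gtrsim\delta_s+\varepsilon$. □

## 4. The Frobenius penalty

We now study the fit $Z=KCL$ at a global minimizer of the objective of Dinuzzo et al. (2011),

$$Q(L,C)=\frac{\|Y-KCL\|^2}{2\lambda}+\frac{\langle C^TKC,L\rangle}2+\frac{\|L\|^2}2.$$

### 4.1. The dual problem

Let $\mu=2^{1/3}\lambda$, $\gamma=\mu^{-3}$ and $\psi(R)=\frac\gamma4\|R^TKR\|^2$. The quartic dual below is a case of the one derived by Jawanpuria et al. (2015).

**Lemma 4.1.** *The function $\psi$ is convex, with*

$$\nabla^2\psi(R)[X,X]\ge\gamma\|R^TKX\|^2. \tag{8}$$

*If $R$ minimizes $\frac12\|R-Y\|^2+\psi(R)$, the fit is*

$$Z(Y)=Y-R=\gamma KRR^TKR=Z_L,\qquad L=\gamma R^TKR. \tag{9}$$

*The maps $Y\mapsto R$ and $Y\mapsto Z$ are smooth and 1-Lipschitz. The Jacobian of the latter is $I-(I+\nabla^2\psi(R))^{-1}$.*

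*Proof.* With $U=K^{1/2}R$ and $H=K^{1/2}X$, expansion gives

$$\nabla^2\psi(R)[X,X]=\gamma\big(\|U^TH\|^2+\|HU^T\|^2+\operatorname{tr}[(HU^T)^2]\big).$$

The last two terms have a nonnegative sum, which proves (8). The optimality condition is $Y=R+\nabla\psi(R)$, with $\nabla\psi(R)=\gamma KRR^TKR$. Differentiating it gives the claims about the two maps.

Minimizing $Q$ over $C$ leaves the strictly convex function $\frac12\sum_iy_i^T(k_iL+\lambda I)^{-1}y_i+\frac12\|L\|^2$. Its gradient is $L-\frac12C^TKC$, where $KCL+\lambda C=Y$. The pair $(\lambda\gamma R^TKR,\,R/\lambda)$ solves this Sylvester equation and makes the gradient vanish. This proves (9). □

By (9), the rescaling in Section 2.1 only reparametrizes $\lambda$.

### 4.2. The saturation level is $4+2/\beta$

Let

$$s_*=4+\frac2\beta,\qquad\delta_*=\delta_{s_*}=\ell^{-\frac{4\beta+2}{4\beta+3}},\qquad\omega=(\ell m)^{-\frac{2\beta}{2\beta+1}},\qquad\rho=\delta_*+\omega.$$

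**Theorem 4.2.** *The fit (9) has the following properties.*

*(a) Fix $\kappa>0$. For every $m$, every $F\in\mathcal F_2$ with $\|F\|\ge\kappa$, and every $\lambda>0$, the risk is $\gtrsim\rho$. Moreover, $\inf_{\lambda>0}\|Z-F\|^2\gtrsim\rho$ with probability tending to one as $\ell\to\infty$.*

*(b) If $s>s_*$, then for every $m$ the choice $\mu=\sqrt\rho$ gives risk $\lesssim\rho$ on $\mathcal F_s$.*

*(c) Let $2\le s<s_*$, $d=d_s$ and $\nu=(s-1+1/\beta)/3$. If $m\ge\sum_{j\le d}(d/j)^\nu$, the choice $\mu^3=k_d^2/\ell$ gives the minimax rate $\delta_s$ on $\mathcal F_s$.*

The condition in (c) holds whenever $m\ge\ell^{2/3}$, because $\nu<1+1/\beta$.

For $s>s_*$, the method behaves like scalar ridge regression with $\ell m$ examples until $m$ reaches $\ell^{(\beta+1)/(\beta(4\beta+3))}$. Up to that point, Theorem 3.1 shows that no output kernel rule has a better rate. Beyond it, the Frobenius penalty stops improving, even if all outputs share the same target function. Algorithm 1 continues down to $\delta_s$.

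We record two relations for $d=d_{s_*}\asymp\ell^{1/(4\beta+3)}$:

$$k_d^2/\ell\asymp\delta_*^{3/2},\qquad\omega\gtrsim\delta_*\,(d/m)^{\frac{2\beta}{2\beta+1}}. \tag{10}$$

The second follows from $2\beta(4\beta+4)<(2\beta+1)(4\beta+2)$.

### 4.3. Upper bounds

We compare the fit with an exact noiseless solution, in the manner of Burger & Osher (2004). Since $\psi$ is a polynomial, the effect of the noise can be computed explicitly. For $1\le d\le\ell$, let

$$V_d=\frac d\ell\Big(1+\frac{\gamma k_d^2}\ell\Big(1+\frac dm\Big)\Big).$$

**Lemma 4.3.** *Let $R_0$ vanish outside its first $d$ rows. Let $Z_0=\nabla\psi(R_0)$, and let $t_j$ be the eigenvalues of $L_0=\gamma R_0^TKR_0$. Then*

$$\mathbb E\|Z(Z_0+R_0+\Xi)-Z_0\|^2\lesssim\tau^2\sum_jt_j^{1/\beta}+V_d.$$

*Proof.* Write the residual as $R=R_0+X$, and set

$$h(X)=\psi(R_0+X)-\psi(R_0)-\langle Z_0,X\rangle\ge0.$$

By Lemma 4.1, $X$ minimizes $\|X-\Xi\|^2+2h(X)$, and $Z-Z_0=\Xi-X$. Hence, for every $X'$,

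$$\|Z-Z_0\|^2\le\|X'-\Xi\|^2+2h(X').$$

Rotating the outputs, we may assume that $L_0$ is diagonal. Put $X'_{ij}=\Xi_{ij}$ if $i>d$ and $k_it_j<1$, and $X'_{ij}=0$ otherwise. Since $R_0^TKX'=0$ and $\langle Z_0,X'\rangle=0$,

$$2h(X')=\langle L_0,X'^TKX'\rangle+\tfrac\gamma2\|X'^TKX'\|^2.$$

Taking expectations,

$$\mathbb E\|Z-Z_0\|^2\le\frac d\ell+\tau^2\sum_{i>d}\sum_j\min(1,k_it_j)+\frac{\gamma\tau^4}2\Big(m\Big(\sum_{i>d}k_i\Big)^2+(m^2+m)\sum_{i>d}k_i^2\Big).$$

Apply (2), together with $\sum_{i>d}k_i\lesssim dk_d$ and $\sum_{i>d}k_i^2\lesssim dk_d^2$. □

*Proof of Theorem 4.2 (b) and (c).* Let $Z_0$ be $F$ with the rows beyond $d$ set to zero. Take a singular value decomposition $W=K^{-1/2}Z_0=\sum_j\sigma_jv_ju_j^T$, with $\sigma_j$ decreasing, and put

$$R_0=\mu K^{-1/2}\sum_j\sigma_j^{1/3}v_ju_j^T.$$

Then $\nabla\psi(R_0)=Z_0$ and $t_j=\sigma_j^{2/3}/\mu$. Since $Z$ is 1-Lipschitz and $\|F-Z_0\|^2\le k_d^s$, Lemma 4.3 gives

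$$\mathbb E\|Z-F\|^2\lesssim k_d^s+\|R_0\|^2+\tau^2\sum_jt_j^{1/\beta}+V_d. \tag{11}$$

By the inequalities of Jensen and Hölder,

$$\|R_0\|^2=\mu^2\sum_{i\le d}\frac{[(WW^T)^{1/3}]_{ii}}{k_i}\le\mu^2\sum_{i\le d}k_i^{-4/3}\|f_i\|^{2/3}\le\mu^2\Big(\sum_{i\le d}k_i^{(s-4)/2}\Big)^{2/3}. \tag{12}$$

By (T4), $\sum_j\sigma_j^2k_j^{1-s}\le\operatorname{tr}(K^{1-s}WW^T)\le1$. Thus $\sigma_j^2\lesssim j^{-(s-1)\beta-1}$ and, with $\nu=(s-1+1/\beta)/3$,

$$\sum_jt_j^{1/\beta}\lesssim\mu^{-1/\beta}\sum_{j\le d}j^{-\nu}. \tag{13}$$

For (b), take $d=d_{s_*}$. Since $s>s_*$, the sums on the right of (12) and (13) are bounded. Also $\tau^2\rho^{-1/(2\beta)}\le\omega$, so the first three terms of (11) are $\lesssim\rho$. By (10),

$$V_d\lesssim\delta_*+(1+d/m)\,\delta_*^{5/2}\rho^{-3/2}.$$

This is $\lesssim\rho$ when $m\ge d$. When $m<d$, (10) gives $\rho\gtrsim\delta_*(d/m)^{2/5}$, with the same conclusion.

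For (c), the last sum in (12) is $\lesssim dk_d^{(s-4)/2}$, because $s<s_*$. Hence $\|R_0\|^2\lesssim(k_d^{s/2}d/\ell)^{2/3}\asymp\delta_s$. Next, $\mu^{-1/\beta}\asymp d^{1+\nu}$, so the third term of (11) is

$$\lesssim\frac d{\ell m}\sum_{j\le d}(d/j)^\nu\le\frac d\ell.$$

Finally, $m\ge d$ gives $V_d\le3d/\ell$. □

### 4.4. Lower bound

The next lemma passes from a deterministic $\lambda$ to one chosen in hindsight.

**Lemma 4.4.** *Let $\|F\|\le1$. Suppose that the risk is at least $a$ for every $\lambda$, where $a\ge\ell^{c-1}$ for a constant $c>0$. Then $\inf_\lambda\|Z-F\|^2\ge a/16$ with probability tending to one.*

*Proof.* For each $\gamma$, (T2) gives $\mathbb E\|Z-F\|\ge0.9\sqrt a$, and then

$$\mathbb P(\|Z-F\|\le\sqrt a/2)\le e^{-0.08\ell^c}.$$

With probability tending to one, $\|Y\|\le\ell$. Write $Z_\gamma,R_\gamma$ for the fit and the residual. Both have norm at most $\|Y\|$, and on this event

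$$\|Z_\gamma-Z_{\gamma'}\|\le\ell\,|\gamma'/\gamma-1|,\qquad\|Z_\gamma\|\le\gamma\ell^3,\qquad\|Y-Z_\gamma\|^4\le\frac{\ell^3}{\gamma k_\ell^2}.$$

The first bound holds because $R_\gamma$ is also the residual for parameter $\gamma'$ and data $R_\gamma+(\gamma'/\gamma)Z_\gamma$. The second follows from (9). The third follows from $\|Y\|^2\ge\langle Z,R\rangle=\gamma\|R^TKR\|^2\ge\gamma k_\ell^2\|R\|^4/\ell$.

Therefore, a deterministic grid of $\ell^{O(1)}$ values of $\gamma$ approximates the whole path within $1/\ell\le\sqrt a/4$. A union bound concludes the proof. □

*Proof of Theorem 4.2 (a).* By Lemma 4.4, it suffices to bound the risk for a fixed $\lambda$. Write $\Delta=Z-F$, so that $R=\Xi-\Delta$.

*The term $\omega$.* Since $F\in\mathcal F_2$ and $\|F\|\ge\kappa$, some row has $\|f_i\|\gtrsim1$. Let $t$ be the largest eigenvalue of $L$ in (9). By (1),

$$\|z_i-f_i\|\ge\|f_i\|/(1+t)-\|\xi_i\|.$$

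Together with Lemma 3.2 and (2), this shows that, with probability at least $0.89$,

$$\|\Delta\|^2+1/\ell\gtrsim(1+t)^{-2}+\tau^2\min(t^{1/\beta},\ell).$$

If $\omega\ge1/\ell$, comparing $t$ with $\omega^{-1/2}$ shows that the right side is $\gtrsim\omega$. Hence, in all cases,

$$\mathbb E\|\Delta\|^2+1/\ell\gtrsim\omega. \tag{14}$$

Let $d=d_{s_*}$. If $m<100d$, then (10) and (14) prove the claim. So assume $m\ge100d$. By (14), it remains to show that the risk is $\gtrsim d/\ell$. We may suppose that it is at most $\eta d/\ell$, for a small constant $\eta\le1/320$.

*Large $\mu$ is impossible.* We have $\mathbb E\|K^{1/2}R\|^2\lesssim(1+\eta d)/\ell$. If $\mu^2\ge d/\ell$, then with probability at least $0.9$,

$$\|Z\|\le\mu^{-3}\|K^{1/2}R\|^3\lesssim(\eta+1/d)^{3/2}.$$

For small $\eta$ and large $\ell$, this is below $\kappa/2$, which contradicts the bound on the risk. Thus $\mu^2<d/\ell$, and (10) gives

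$$b^2:=\frac{\gamma k_d^2}{16\ell}\gtrsim1.$$

*Small $\mu$ fits the noise.* Let $n=Ad$, for a constant integer $A\ge1$ to be chosen. Let $P$ be the projection onto the first $n$ coordinates of $\mathbb R^\ell$. By (T1) and Markov's inequality, the following hold together with probability at least $3/4$:

$$\sigma_{\min}(\Xi_{[d]})\ge\frac1{2\sqrt\ell},\qquad\|\Delta\|^2\le\frac d{32\ell},\qquad\|(I-P)KR\|^2\lesssim\frac{n^{1-2\beta}}\ell.$$

For the last bound, the expectation is at most $2\sum_{i>n}k_i^2/\ell+2k_n^2d/\ell$, so the constant does not depend on $A$.

On this event, at most $d/2$ singular values of $\Delta_{[d]}$ exceed $1/(4\sqrt\ell)$. By Weyl's inequality, at least $q=\lceil d/2\rceil$ singular values of $R_{[d]}$ are at least $1/(4\sqrt\ell)$. Therefore $B=\sqrt\gamma KR$ has $q$ singular values at least $b$. The corresponding left singular vectors satisfy

$$\sum_{j\le q}\|(I-P)v_j\|^2\le\frac{\|(I-P)B\|^2}{b^2}\lesssim A^{1-2\beta}d.$$

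Choose $A$ so that the sum is at most $d/4$. Then $G=BB^T(I+BB^T)^{-1}$ satisfies

$$\operatorname{tr}(PG)\ge\frac{b^2}{1+b^2}\Big(q-\frac d4\Big)\gtrsim d$$

on the event, and $\operatorname{tr}(PG)\ge0$ everywhere.

By (8), the Hessian of $\psi$ dominates the operator $X\mapsto BB^TX$. Hence the Jacobian of $Z$ dominates $X\mapsto GX$. Now (T3) gives

$$\mathbb E\langle P\Xi,\Delta\rangle\ge\tau^2m\,\mathbb E\operatorname{tr}(PG)\gtrsim d/\ell.$$

Since $\mathbb E\|P\Xi\|^2=Ad/\ell$, the Cauchy–Schwarz inequality yields $\mathbb E\|\Delta\|^2\gtrsim d/\ell$. □

## 5. Examples and random inputs

We give one example in which learning the output kernel helps (Section 5.1) and one in which it hurts (Section 5.2). Then, we consider prediction at new inputs (Section 5.3).

### 5.1. Many independent outputs

Let $F_{ij}=\pm a_i/\sqrt m$ with independent random signs, where $\sum_ik_i^{-s}a_i^2\le1$ and $a_1\asymp1$. The outputs are then independent and identically distributed. For $\beta=2$, $s=9$ and $m\asymp\ell^{1/5}$, the proof of Proposition 2.1 and the two theorems give the following average risks.

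| Output kernel | Risk |
|---|---|
| Best deterministic kernel | $\asymp\ell^{-4/5}$ |
| Frobenius penalty, best $\lambda$ | $\asymp\ell^{-10/11}$ |
| Algorithm 1 | $\lesssim\ell^{-18/19}$ |

Thus, even a polynomial improvement over the identity kernel does not show that the outputs are related.

### 5.2. Two outputs of different scales

**Proposition 5.1.** *Let $m=2$, $2\le s<4$ and $s'=3s/(s+2)<2$. For each large $\ell$, there is $F\in\mathcal F_s$ on which the fit (9) has risk $\gtrsim\delta_{s'}$, even with $\lambda$ chosen in hindsight. A suitable $\lambda$ gives risk $\lesssim\delta_{s'}$ on all of $\mathcal F_s$.*

For $\beta=s=2$, this rate is $\ell^{-3/4}$, whereas the identity kernel achieves $\ell^{-4/5}$.

*Proof.* Let $\delta=\delta_{s'}$, $d=\lceil\delta^{-1/(s\beta)}\rceil$ and $\mu_0=k_d^{(s+2)/3}$. Then $k_d^s\asymp\delta\asymp\mu_0^{-1/\beta}/\ell$ and $d/\ell=o(\delta)$. Consequently, $V_d=o(\delta)$ uniformly for $\mu\ge\mu_0$.

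For the upper bound, use (11) with $\mu=\mu_0$. There are at most two singular values, and $t_j\le1/\mu_0$. Jensen's inequality gives $\sigma_j^2(v_j^TK^{-1}v_j)^{s-1}\le1$. Since $v_j^TK^{-1}v_j\le1/k_d$, it follows that

$$\|R_0\|^2=\mu_0^2\sum_j\sigma_j^{2/3}v_j^TK^{-1}v_j\le2\mu_0^2k_d^{(s-4)/3}=2k_d^s.$$

For the lower bound, let the only nonzero entries of $F$ be $F_{11}=k_1^{s/2}/2$ and $F_{d2}=k_d^{s/2}/2$. Let $A$ be a large constant.

Suppose $\mu\ge A\mu_0$. For noiseless data, (9) splits into two scalar equations $r+\gamma k_i^2r^3=F_{ij}$. Each has fitted value $z=\gamma k_i^2r^3$ and eigenvalue $\gamma k_ir^2=(z^2/k_i)^{1/3}/\mu\le1/\mu$. The noiseless fit $Z_0$ satisfies $(Z_0)_{d2}\le\gamma k_d^2F_{d2}^3\le F_{d2}/4$, so $\|Z_0-F\|^2\gtrsim\delta$. Lemma 4.3 gives $\mathbb E\|Z-Z_0\|^2\lesssim A^{-1/\beta}\delta+o(\delta)$. For large $A$, the risk is therefore $\gtrsim\delta$.

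Suppose $\mu<A\mu_0$. Either the error is at least $F_{11}^2/4$, or $|Z_{11}|\gtrsim1$. By (9), $L^3=\gamma Z^TK^{-1}Z$, so in the second case $L$ has an eigenvalue $\gtrsim1/\mu_0$. On the event of Lemma 3.2, the error is then $\gtrsim\mu_0^{-1/\beta}/\ell\asymp\delta$.

Finally, apply Lemma 4.4. □

### 5.3. Random inputs

Now, let the inputs be independent and identically distributed. Assume that the input kernel is measurable and bounded by one, with a separable RKHS $\mathcal H$. Assume that its covariance operator $T$ on $\mathcal H$ has eigenvalues between $c_1i^{-\beta}$ and $c_2i^{-\beta}$. Let the components of $f$ be $T^{(s-1)/2}a_j$, with $\frac1m\sum_j\|a_j\|_{\mathcal H}^2\le1$.

**Proposition 5.2.** *Let $g$ be the learned function. Uniformly in $m$, the prediction error $\frac1m\|g-f\|_{L^2}^2$ is $O_P(\delta_s+\varepsilon)$ for Algorithm 1 when $s\ge3$. It is $O_P(\rho)$ for the Frobenius penalty with $\mu=\sqrt\rho$ when $s>s_*$.*

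*Proof.* The empirical covariance operator $\widehat T$ has the same nonzero eigenvalues as $K$, and $\mathbb E\|\widehat T-T\|_{HS}^2\le1/\ell$. In both upper bounds, the cutoff satisfies $d^{-\beta}\gtrsim\ell^{-1/3}$. Hence $k_i\asymp i^{-\beta}$ for all $i\le d$, with probability tending to one.

The remaining eigenvalues enter those proofs only through $\sum_{i>d}k_i$, through $\sum_{i>d}k_i^2\le k_d\sum_{i>d}k_i$, and through the first sum in (2). In that sum, $\theta_j$ and $t_j$ may be replaced by their deterministic upper bounds. Ky Fan's principle gives $\mathbb E\sum_{i>n}k_i\lesssim n^{1-\beta}$ for $n\ge1$, so the required bounds hold in expectation.

Replacing $T$ by $\widehat T$ in the source condition splits $F$ as $F'+F''$, with $F'\in\mathcal F_s$. Lipschitz functions of self-adjoint operators are Lipschitz in the Hilbert–Schmidt norm. Since $s\ge3$, it follows that $\|F''\|^2=O_P(1/\ell)$. This part adds $O(\|F''\|^2)$ to the error, by (4) and (5) for Algorithm 1, and by Lemma 4.1 for the Frobenius penalty. The stated rates therefore hold at the sample inputs.

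By Lemma 3.6 of Rudi et al. (2013), $T+tI\preceq2(\widehat T+tI)$ with probability tending to one, for $t=C\log\ell/\ell$ and a suitable constant $C$. As $t$ is of smaller order than both rates, it suffices to show that

$$\frac1m\sum_j\|g_j\|_{\mathcal H}^2=\sum_{k_i>0}\frac{\|z_i\|^2}{k_i}=O_P(1).$$

For the Frobenius penalty, this sum is at most $\mu^{-6}\|K^{1/2}R\|^6$, and $\|K^{1/2}R\|^2=O_P(\rho)$. For Algorithm 1, split $z_i$ in (1) into its signal and noise parts. The signal contributes at most $\sum_{k_i>0}\|f_i\|^2/k_i\le1$. The noise contributes, in conditional expectation, at most

$$\frac d{\ell k_d}+\tau^2\theta_1\sum_{i,j}\min(1,k_i\theta_j)=O_P(1+\sqrt\varepsilon).\qquad□$$

## 6. Conclusions

For fixed inputs, Gaussian noise, polynomial eigenvalue decay and $s\ge2$, the best output kernel rule acts as if the sample size of ridge regression were multiplied by $m_s$, until the minimax rate is reached. The Frobenius penalty obtains this full gain for $s>4+2/\beta$ and moderately many outputs. It then meets a barrier at $\ell^{-(4\beta+2)/(4\beta+3)}$, because the learned kernel starts to fit the noise.

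Our lower bounds are proved for fixed inputs only, and the tuning in the upper bounds uses $s$ and $\beta$. We have not determined the exact rate of the Frobenius penalty at $s=4+2/\beta$, or for all $m$ below that level.
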